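\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\M}{\bm{M}}
\newcommand{\N}{\bm{N}}
\newcommand{\T}{\bm{T}}
\newcommand{\X}{\bm{X}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}

\title{Community Detection at the Kesten--Stigum Threshold\\ on Inhomogeneous and Hierarchical Block Models}
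\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks with two communities and independent edges, in which every within-community connection probability is at least $a/n$ and every between-community probability is at most $b/n$. The probabilities are otherwise arbitrary and unknown, so the communities may contain cliques, hubs, and hierarchies of any depth. We prove that one polynomial-time algorithm finds a partition correlated with the truth, uniformly over this class, whenever $(a-b)^2>2(a+b)$. This is the Kesten--Stigum threshold of the homogeneous model, and it cannot be improved. Earlier guarantees for the class require a large constant in place of $2$, and the statement is known to be false if the changes to the homogeneous model may depend on the sampled graph. The main step of the proof shows that any rule for discarding paths of the network either preserves the signal on the paths it keeps, or can itself be turned into an estimator of the communities.
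\end{abstract}

\section{Introduction}\label{sec:intro}
A community in a real network is seldom homogeneous. A scientific field contains subfields, laboratories, and a few researchers who work with everyone, and some parts of it have almost no contact with other fields. All these features reinforce the division between fields. One would therefore hope that they never make the division harder to find.

For homogeneous communities the limit of what can be found is known. In the stochastic block model (SBM) with two equal communities and connection probabilities $a/n$ within and $b/n$ between them, a partition correlated with the truth can be found if and only if
\begin{equation}\label{eq:KS}
(a-b)^2>2(a+b).
\end{equation}
This is the Kesten--Stigum threshold, predicted in \cite{DKMZ} and established in \cite{MNS15,Mas,MNS18}. The algorithms that attain it count long paths or compute eigenvectors of non-backtracking matrices \cite{BLM}, and their analyses use the exact form of the model.

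Lei, Li and Lou \cite{LLL} showed that, at logarithmic degrees, the Fiedler vector recovers the top split of a hierarchical SBM even when the lower levels are denser by orders of magnitude. They pointed to a wider class, in which the within-community probabilities are only bounded below and the between-community probabilities are only bounded above. They asked whether a spectral method can adapt to this class, particularly for multiscale and for very sparse networks. At bounded degree, a more basic question comes first: what is the threshold of this class for any method? Semidefinite programs succeed when $(a-b)^2\ge C(a+b)$ for a large constant $C$ \cite{GV,MMV,MPW}. On the other hand, Moitra, Perry and Wein \cite{MPW} proved that the threshold moves if an adversary may inspect the sampled graph, add edges within communities, and delete edges between them. Helpful changes can thus destroy information.

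In this paper we show that the threshold of the inhomogeneous class is exactly \eqref{eq:KS}, and that it is attained in polynomial time. We impose no condition on the degrees, on the rank of the probability matrix, or on the number of short cycles. To our knowledge the result was not known even without a restriction on running time.

The proof has two parts. The first is a spectral filter. It selects a large family of paths whose endpoint matrix has small norm, apart from a component that we can compute. The filter looks at the whole graph, so independence is lost, and by \cite{MPW} such dependence is a real danger. The second part, a transfer lemma, removes the danger. If a selection rule weakens the signal on its paths, then its response to a few inserted edges is correlated with the communities. Section \ref{subsec:ideas} explains both parts.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Bold letters denote vectors and matrices. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\ip{\cdot}{\cdot}$ is the entrywise inner product. A \emph{path} of length $\ell$ is a sequence $\gamma=(x_0,\dots,x_\ell)$ of distinct nodes, and $e_i=\{x_{i-1},x_i\}$ is its $i$-th pair. Paths are oriented unless we say otherwise. Constants never depend on $n$, on the labels, or on the probability matrix. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all constants fixed.

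\section{An Inhomogeneous Stochastic Block Model}\label{sec:model}
\subsection{Model formulation}
\begin{definition}\label{def:model}
Fix $a>b\ge0$. The class $\cP_n(a,b)$ consists of all pairs $(\sg,\bm P)$, where $\sg\in\{\pm1\}^n$ and $\bm P\in[0,1]^{n\times n}$ is symmetric with zero diagonal, such that for $x\ne y$
\[
P_{xy}\ge a/n\quad\text{if }\sigma_x=\sigma_y,\qquad\qquad P_{xy}\le b/n\quad\text{if }\sigma_x\ne\sigma_y .
\]
We observe an adjacency matrix $\A$ whose entries $A_{xy}\sim\mathrm{Bernoulli}(P_{xy})$, $x<y$, are independent. Neither $\sg$ nor $\bm P$ is known.
\end{definition}

The binary tree SBM of \cite{LLL} is an example. There, a tree node $s$ carries a probability $p_s$ that increases away from the root $\emptyset$, and two units are joined with the probability at their lowest common ancestor. If $\sg$ encodes the first split, the model belongs to $\cP_n(a,b)$ as soon as $np_\emptyset\le b$ and $n\min\{p_0,p_1\}\ge a$, where $0$ and $1$ are the children of the root.

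\subsection{Two population inequalities}
Set
\[
d=\frac{a+b}2,\qquad \mu=\frac{a-b}2,\qquad \theta=\frac{\mu}{d},\qquad \theta_*=\frac{2\mu}{a},
\]
so that \eqref{eq:KS} reads $\mu^2>d$, and $\theta,\theta_*\in(0,1]$. For a pair $e=\{x,y\}$ let $\chi_e=\sigma_x\sigma_y$.

\begin{lem}\label{lem:pop}
For every model in $\cP_n(a,b)$ and every pair $e$,
\[
\chi_e\Big(P_e-\frac dn\Big)\ge\frac\mu n,\qquad\qquad
\chi_e\Big(P_e-\frac dn\Big)\ge\theta\Big(P_e-\frac{\mu\chi_e}{n}\Big)\ge0 .
\]
\end{lem}
\begin{proof}
The first inequality restates Definition \ref{def:model}. If $\chi_e=1$, then $nP_e\ge a=(1+\theta)d\ge\mu$. Hence $(1-\theta)nP_e\ge(1-\theta^2)d=d-\theta\mu$, which gives the second claim. If $\chi_e=-1$, then $\theta(nP_e+\mu)\le\theta d=\mu\le d-nP_e$.
\end{proof}

We also use the thinning coupling of \cite{LLL}. Declare each within-community edge $e$ to be a \emph{core edge} with probability $a/(nP_e)$, independently. The core edges form an Erd\H{o}s--R\'enyi graph with edge probability $a/n$ inside each community. They appear only in the analysis.

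\section{Recovery at the Kesten--Stigum Threshold}\label{sec:theory}
\subsection{Criterion for recovery}
The class contains models with a positive fraction of isolated nodes, so the misclustering error cannot tend to zero. As in \cite{DdNS}, we say that $\hat\sg\in\{\pm1\}^n$ achieves \emph{weak recovery} if
\[
\liminf_{n\to\infty}\ \frac1n\,\E|\ip{\hat\sg}{\sg}|>0 .
\]
Equivalently, the expected misclustering error, up to a swap of the labels, stays below $1/2$ by a constant. The case of interest is that of equal or nearly equal communities, since otherwise a constant vector meets the criterion.

\subsection{Main results}
\begin{thm}[Sharp threshold]\label{thm:main}
Let $a>b\ge0$ satisfy $(a-b)^2>2(a+b)$. There are $\delta>0$ and a randomized polynomial-time algorithm, both depending only on $(a,b)$, whose output $\hat\sg\in\{\pm1\}^n$ satisfies
\[
\inf_{(\sg,\bm P)\in\cP_n(a,b)}\ \frac1n\,\E|\ip{\hat\sg}{\sg}|\ \ge\ \delta
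\]
for all sufficiently large $n$.
\end{thm}

\begin{rem}[Optimality]
Suppose that $(a-b)^2\le2(a+b)$, that the labels are independent and uniform, and that the inequalities in Definition \ref{def:model} are equalities. Then every estimator has $\E|\ip{\hat\sg}{\sg}|=o(n)$ \cite{MNS15}. Hence \eqref{eq:KS} is necessary and sufficient for weak recovery uniformly over $\cP_n(a,b)$.
\end{rem}

\begin{rem}[Multiscale hierarchies]
Consider a binary tree SBM with an even first split, $p_\emptyset=b/n$ and $\min\{p_0,p_1\}=a/n$. The first split is weakly recoverable whenever \eqref{eq:KS} holds. The depth of the tree, the sizes of the lower communities, and the scales of their connection probabilities play no role.
\end{rem}

\begin{rem}[Arbitrary graphs within communities]
The value $P_{xy}=1$ is allowed. One may therefore lay any graph over each community of a homogeneous SBM, and forbid any set of between-community pairs. These choices may be random and may depend on $\sg$, provided that given $\sg$ they are independent of the edges of the SBM.
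\end{rem}

\begin{rem}[The role of adaptivity]
That independence cannot be dropped. By \cite{MPW}, there are $(a,b)$ satisfying \eqref{eq:KS} for which recovery becomes impossible when changes of the same kind are made after the edges have been seen. Theorem \ref{thm:main} shows that this shift of the threshold is caused entirely by adaptivity.
\end{rem}

Most of the work goes into the following case, from which Theorem \ref{thm:main} is deduced in Section \ref{subsec:proofmain}.

\begin{thm}[Bounded average degree]\label{thm:bounded}
Assume \eqref{eq:KS} and fix $\bar d>0$. There are constants $C,\delta>0$ and a randomized polynomial-time algorithm with the following properties. Its output $\ph\in\R^n$ satisfies $\E[\|\ph\|^2\mid\A]\le Cn$ for every input. For all large $n$ and all $(\sg,\bm P)\in\cP_n(a,b)$ with $\sum_{x,y}P_{xy}\le\bar dn$, it satisfies $\E|\ip{\ph}{\sg}|\ge\delta n$.
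\end{thm}

\subsection{Main challenge to handle inhomogeneous networks}
In the homogeneous model, let $\M$ count the paths of length $R$ between two nodes. The signal $\sg^\top\M\sg/n$ is about $\mu^R$. After trimming, all but a few eigenvalues of $\M$ are at most about $d^{R/2}$. When $\mu^2>d$, the vector $\sg$ must therefore correlate with the few outlying eigenvectors.

Inhomogeneity breaks this argument. Suppose each community is divided into groups of size $\sqrt n$, and each group receives a sparse regular graph of its own. This can create of order $\sqrt n$ eigenvalues above $\mu^R$ without creating any short cycle. Knowing that $\sg$ correlates with a subspace of that dimension does not give an estimator.

One can delete the edges responsible for the extra eigenvalues. The deletions may involve most of the edges, and they depend on the whole graph. Edges of the underlying SBM cannot be told from the others, and near the threshold there is no slack to pay for a worst-case choice. We need a reason why the surviving paths still carry the signal.

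\subsection{Proof ideas}\label{subsec:ideas}
The reason is that the deletion rule does not see the labels. Consider first paths of length one. Let $\psi(G,e)\in\{0,1\}$ indicate that a rule keeps the edge $e$ of the graph $G$. Put $\Psi_e=\psi(G+e,e)$ for every pair $e$, whether or not it is an edge. Since $\Psi_e$ is independent of $A_e$, Lemma \ref{lem:pop} gives
\[
\E\sum_e\chi_eA_e\psi(G,e)=\sum_e\chi_eP_e\,\E\Psi_e\ \ge\ \frac\mu n\,\E\sum_e\Psi_e+\frac dn\,\E\sum_e\chi_e\Psi_e .
\]
The matrix $\bm\Psi$ is bounded, and we can compute it by running the rule again. Either it correlates with $\sg\sg^\top$, and a random row is an estimator, or the last term is negligible and the kept edges carry signal. Nothing is assumed about the rule. The identity used here is the discrete form of the Mecke formula \cite{LP}.

Lemma \ref{lem:transfer} extends this to long paths, with edge weights centered as in \cite{MNS18,HS}. Unless an estimator has been found, every kept path of length $\ell$ is worth $\theta^\ell$ on average. By a second form of the same bound, every kept path of core edges is worth $\theta_*^\ell$.

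It remains to select many paths whose matrix is nearly of low rank. We greedily pack paths of length $R$, called blocks, with about $d^R$ allowed through each node. Either the packing has about $nd^R$ blocks, or it contains a constant fraction of the roughly $n(a/2)^R$ core paths. Since $\theta d=\theta_*a/2=\mu$, both cases give signal $\mu^R$, up to factors polynomial in $R$. Once short cycles are removed, the block matrix has only $o(n)$ eigenvalues much above $d^{R/2}$.

We then join several blocks by reserved edges, and delete the reserved edges that can be predicted from the outlying eigenspace. This follows the filtering method of robust statistics \cite{DKK}; a spectral filter for the SBM appears in \cite{MRW}. A subspace of dimension $o(n)$ cannot predict fresh random edges, so almost all reserved core edges survive. Each join loses a factor polynomial in $R$, whereas each block gains $(\mu/\sqrt d)^R$.

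\subsection{Comparison with previous theoretical results}
The results of \cite{LLL} and of Bhaskara et al.\ \cite{BJK} concern the Fiedler vector. They need logarithmic degrees and a constant between-community probability, and they conclude exact or almost exact recovery. Gu\'edon and Vershynin \cite{GV} treat the model of Definition \ref{def:model} at bounded degree, and \cite{MMV,MPW} allow adaptive monotone changes. These three works require $(a-b)^2/(a+b)$ to be large. Montanari and Sen \cite{MS} show that a semidefinite program approaches \eqref{eq:KS} in the homogeneous model as the degree grows.

Several algorithms attain \eqref{eq:KS} under perturbations. Those of Ding, d'Orsi, Nasser and Steurer \cite{DdNS} and of Mohanty, Raghavendra and Wu \cite{MRW} tolerate $\varepsilon n$ arbitrary edits for a sufficiently small $\varepsilon$. Our perturbations are monotone and not adaptive, but there may be of order $n^2$ of them, so neither type of result contains the other. Graph powering \cite{ABRS} was designed with cliques and short cycles in mind, and attains \eqref{eq:KS} in the homogeneous model. The non-backtracking and Bethe--Hessian analyses in \cite{SM,DM} cover probability matrices of low rank.

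\section{The Algorithm for Bounded Average Degree}\label{sec:alg}
\subsection{Parameters}
Choose $\pi_0\in(0,1)$ such that $\mu_0=\pi_0\mu$ and $d_0=\pi_0d$ satisfy $\mu_0^2>d_0$. Since $\mu_0\le d_0$, we have $\mu_0>1$. Choose an integer $k\ge1$ with $\mu_0^{k+1}>d_0^{1+k/2}$, and let $\pi_1=\dots=\pi_k=(1-\pi_0)/k$. For an integer $R$ put
\[
D=R^7,\qquad \Lambda=\lceil d_0^R\rceil,\qquad \lambda=(R+1)\sqrt{2\Lambda},\qquad \ell=(k+1)R+k,
\]
\[
s_{\rm low}=(2\mu\pi_1)^k\Big(\frac{\mu_0^R}{4R^6}\Big)^{k+1}-1,\qquad\quad
s_{\rm up}=(k+2)\Lambda(2\lambda D)^k+2^k .
\]
Up to factors polynomial in $R$, these last two numbers grow like $\mu_0^{R(k+1)}$ and $d_0^{R(1+k/2)}$. Fix $R$ so large that Lemma \ref{lem:blocks} holds and
\begin{equation}\label{eq:choice}
s_{\rm low}>s_{\rm up}.
\end{equation}
Next let $\kappa=2(\Lambda D)^k$ and $\xi=(16D\kappa)^{-2}$, let $h$ be the constant of Lemma \ref{lem:flat}, and let
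\[
\nu=128\,k\,a\,h\,e^{2h}\kappa^2D^{\ell+4},\qquad g=\lfloor\log\log n\rfloor .
\]
Only $g$ depends on $n$. We assume $g>\ell$.

\subsection{Selecting paths}
Give each edge an independent color $c\in\{0,\dots,k\}$, chosen with probability $\pi_c$, and call the colored graph $G$. The three steps below are deterministic functions of $G$.

\medskip\noindent\textbf{Step 1 (cleaning).}
An edge is \emph{light} if each of its endpoints meets at most $D$ edges of its color. Let $G^c$ consist of the light edges of color $c$ that lie on no cycle of length at most $g$ formed by light edges of colors $0,\dots,c$. Then $G^c$ depends only on those colors. The union of the $G^c$ has no cycle of length at most $g$, because an edge of highest color on such a cycle would have been removed.

\medskip\noindent\textbf{Step 2 (blocks).}
Choose greedily, in lexicographic order, a maximal family of unoriented paths of length $R$ in $G^0$ such that each node lies on at most $\Lambda$ of them. A \emph{block} is one of these paths with either orientation. Let $M_{xy}\in\{0,1\}$ be the number of blocks from $x$ to $y$. The matrix $\M$ is symmetric and its row sums are at most $\Lambda$. Write
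\[
\M=\M_0+\M_1,\qquad \M_1=f(\M),\qquad f(t)=\sign(t)(|t|-2\lambda)_+ .
\]
Then $\|\M_0\|\le\min\{2\lambda,\Lambda\}$ and $\|\M_1\|\le\Lambda$. Let $U_1=\range(\M_1)$.

\medskip\noindent\textbf{Step 3 (filtering).}
For $j=1,\dots,k$ in turn, let
\[
\mathcal K_j=\Big\{\X\succeq0:\ \range(\X)\subset U_j,\ \ \tr\X\le\kappa^2n,\ \ \sum_x(X_{xx}-h)_+\le\xi n\Big\},
\]
and start with $\B$ equal to the adjacency matrix of $G^j$. For each of the two signs, solve the convex program
\begin{equation}\label{eq:program}
\max_{\X\in\mathcal K_j}\ \pm\ip{\B}{\X}-\frac\nu n\|\X\|_{\mathrm F}^2 .
\end{equation}
If a value exceeds $n$, take its maximizer $\X$, preferring the plus sign, and delete from $\B$ every edge $\{x,y\}$ with
\begin{equation}\label{eq:delete}
X_{xx}\le2h,\qquad X_{yy}\le2h,\qquad |X_{xy}|\ge\frac1{4D}.
\end{equation}
Repeat until both values are at most $n$. Let $\B_j$ be the final matrix, let $\X_j$ be the sum of the two final maximizers, and set $U_{j+1}=U_1+\M_0\B_jU_j$. Note that $U_j$ depends only on the colors $0,\dots,j-1$.

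\medskip
A \emph{selected path} consists of $k+1$ blocks joined by an edge of $\B_1$, then an edge of $\B_2$, and so on. We call these $k$ edges its \emph{joints}. Such a walk never backtracks and has length $\ell<g$, so it is indeed a path. Thus
\begin{equation}\label{eq:N}
\sg^\top\N\sg=\sum_{\gamma\text{ selected}}\sigma_{x_0}\sigma_{x_\ell},\qquad\text{where}\quad \N=\M\B_1\M\cdots\B_k\M .
\end{equation}
All selected paths have the same color pattern $(c_1,\dots,c_\ell)$. Let $\psi(G,\gamma)$ be the indicator that $\gamma$ is selected. For any path $\gamma$ of length $\ell$ on $[n]$, let $G+\gamma$ be the colored graph obtained by making each $e_i$ an edge of color $c_i$, whatever its previous state.

\subsection{Candidate estimators}\label{subsec:cand}
The algorithm outputs one of the following candidates, chosen uniformly at random. Their number is a constant.

\medskip\noindent\textbf{Gaussian candidates.}
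Let $w=(w_0,\dots,w_k)\in\{0,1\}^{k+1}$ contain at least two ones, and let $j$ be the position of the second. Define
\begin{equation}\label{eq:T}
\T_w^\pm=\M_{w_j}\B_{j+1}\M_{w_{j+1}}\cdots\B_k\M_{w_k}\ \pm\ \M_{w_{j-1}}\B_{j-1}\M_{w_{j-2}}\cdots\B_1\M_{w_0}.
\end{equation}
These matrices have norm at most $\kappa$. Their ranges lie in $U_j$, by the recursion defining $U_j$. For each $w$ and each sign, the candidate is $(\T_w^\pm)^\top\bm z$ with $\bm z\sim N(0,\X_j)$.

\medskip\noindent\textbf{Probe candidates.}
Let $J\subset[\ell]$ be nonempty and let $i\in\{0,\dots,\ell\}$. Removing the pairs indexed by $J$ cuts a path into $|J|+1$ segments, some of which may be single nodes. Call a choice of nodes for a segment \emph{admissible} if each of its pairs is an edge of $G$ of the prescribed color, and both endpoints of that edge meet at most $D+2$ edges of that color. For each of the $|J|$ segments not containing position $i$, draw an admissible choice uniformly at random. The candidate is
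\[
\phi_x=\sum\psi(G+\gamma,\gamma),
\]
where the sum is over admissible choices of the remaining segment that have $x$ at position $i$, and $\gamma$ is the concatenation of all segments. Terms with a repeated node are zero, and $\ph=0$ if some segment has no admissible choice. We have $0\le\phi_x\le(D+2)^\ell$.

\medskip
Every candidate satisfies $\E[\|\ph\|^2\mid G]=O(n)$. Step 3 takes a bounded number of rounds by Lemma \ref{lem:filter}, and a probe takes $O(n)$ runs of Steps 1--3. The running time is therefore polynomial. We argue in exact arithmetic. Replacing $\M_1$ by a symmetric rational matrix of rank $o(n)$ within $1/n$ of it, and solving the convex programs deterministically to within $1/n$, changes the estimates below by $o(n)$.

\section{Proofs of Main Results}\label{sec:proofs}
Until Section \ref{subsec:proofmain}, all models satisfy the hypotheses of Theorem \ref{thm:bounded}. Call a sequence of models with $n\to\infty$ \emph{blind} if every candidate of Section \ref{subsec:cand} has $\E|\ip{\ph}{\sg}|=o(n)$. We will show that no blind sequence exists.

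\subsection{Supporting lemmata}
The first lemma uses the argument behind Haagerup's inequality \cite{Haa}.

\begin{lem}\label{lem:rank}
Uniformly over all colored graphs, $\dim U_j=o(n)$ for $j\le k$.
\end{lem}
\begin{proof}
Consider first the blocks contained in a subtree of $G^0$, and root that tree. Each block has a unique node closest to the root, its apex. Split the matrix of these blocks into $R+1$ parts according to the position of the apex along the block. In one part, either endpoint determines the apex, which is its ancestor at a prescribed distance. So the part consists of submatrices with disjoint rows and disjoint columns, one for each apex, and each has at most $2\Lambda$ ones. Its norm is at most $\sqrt{2\Lambda}$, and the whole matrix has norm at most $\lambda$.

Let $m$ be the largest integer with $2mR+1\le g$. The ball of radius $mR$ around a node $x$ of $G^0$ is a tree, and it contains every block contributing to $(\M^{2m})_{xx}$. Hence $\tr\M^{2m}\le n\lambda^{2m}$, and at most $4^{-m}n$ eigenvalues exceed $2\lambda$ in modulus. Finally $\dim U_j\le j\dim U_1$ and $m\to\infty$.
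\end{proof}

\begin{lem}\label{lem:flat}
There is a constant $h\ge1$, depending only on $d_0$, $k$ and $R$, with the following property. Let $\M$ and $\B_1,\dots,\B_k$ be any symmetric nonnegative matrices with row sums at most $\Lambda$ and $D$ respectively. Then each vector $\bm v=\T_w^\pm\sg$ satisfies $\sum_x(v_x^2-h)_+\le\xi n$.
\end{lem}
\begin{proof}
Approximate $f$ uniformly on $[-\Lambda,\Lambda]$ by a polynomial $p$. In \eqref{eq:T}, replace $\M_1$ by $p(\M)$ and $\M_0$ by $\M-p(\M)$, and call the resulting vector $\bm v'$. We can fix $p$, independently of the matrices, so that $\|\bm v-\bm v'\|^2\le\xi n/2$. All factors now have bounded absolute row sums, so $\max_x|v'_x|\le C$ for a constant $C\ge1$. Since $v_x^2\le2C^2+2(v_x-v_x')^2$, we may take $h=2C^2$.
\end{proof}

The next lemma says that a subspace of small dimension cannot predict fresh edges.

\begin{lem}\label{lem:thin}
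Let $U\subset\R^n$ be a deterministic subspace of dimension $o(n)$. Let $\bm F$ be the adjacency matrix of a graph with independent edges, each of probability at most $a/n$. With probability $1-o(1)$, simultaneously for all $\X\succeq0$ with $\range(\X)\subset U$ and $\tr\X\le\kappa^2n$, the number of edges of $\bm F$ satisfying \eqref{eq:delete} is at most
\[
16\,aD^2e^{2h}\,\|\X\|_{\mathrm F}^2/n+o(n).
\]
Both error terms depend on $U$ only through an upper bound on its dimension.
\end{lem}
\begin{proof}
Let $\bm z,\bm z'\sim N(0,\X)$ be independent, and let $\bm u=\cos\bm z-\cos\bm z'$ entrywise. The matrix $\bm K=\frac12\E\,\bm u\bm u^\top$ has entries
\[
K_{xy}=e^{-(X_{xx}+X_{yy})/2}(\cosh X_{xy}-1).
\]
We have $t^2/2\le\cosh t-1\le t^2e^{|t|}/2$ and $|X_{xy}|\le(X_{xx}+X_{yy})/2$. Hence $0\le K_{xy}\le X_{xy}^2/2$ always, and $K_{xy}\ge e^{-2h}/(32D^2)$ under \eqref{eq:delete}. The number of edges in question is thus at most $16D^2e^{2h}\ip{\bm F}{\bm K}$, while $\ip{\E\bm F}{\bm K}\le a\|\X\|_{\mathrm F}^2/n$. It remains to show that $\ip{\bm\Delta}{\bm K}=o(n)$ uniformly in $\X$, where $\bm\Delta=\bm F-\E\bm F$.

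Let $L\to\infty$ so slowly that $(\dim U)\log L=o(n)$. Put $r_x=\sum_y|\Delta_{xy}|$. Then $\E\|\bm r\|^2=O(n)$, so $\|\bm r\|\le\sqrt{Ln}$ with probability $1-o(1)$. On this event, vectors $\bm u,\bm u'$ with entries in $[-2,2]$ satisfy
\begin{equation}\label{eq:lip}
|\bm u^\top\bm\Delta\bm u|\le4\sqrt L\,n,\qquad
|\bm u^\top\bm\Delta\bm u-\bm u'^\top\bm\Delta\bm u'|\le4\sqrt{Ln}\,\|\bm u-\bm u'\| .
\end{equation}
The ball of radius $L\sqrt n$ in $U$ has a $(\sqrt n/L)$-net of size at most $(3L^2)^{\dim U}=e^{o(n)}$. For a fixed $\bm u$ and $t\in(0,1)$, Bernstein's inequality bounds the probability of $|\bm u^\top\bm\Delta\bm u|>tn$ by $2e^{-ct^2n}$, with $c=c(a)>0$. Take a union bound over pairs of net points and use \eqref{eq:lip}. With probability $1-o(1)$, we get $|\bm u^\top\bm\Delta\bm u|=o(n)$ for all $\bm z,\bm z'$ in the ball. The Gaussian vectors lie in $U$, and one of them leaves the ball with probability at most $2\kappa^2/L^2$. By \eqref{eq:lip}, this event also contributes $o(n)$ to $\ip{\bm\Delta}{\bm K}$.
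\end{proof}

\subsection{The transfer lemma}
For $S\subset[\ell]$, let $Z_S$ be the number of selected paths such that $e_i$ is a core edge for every $i\in S$.

\begin{lem}[Transfer]\label{lem:transfer}
Along a blind sequence, for every $S\subset[\ell]$,
\[
\E\,\sg^\top\N\sg\ \ge\ \theta^{\,\ell-|S|}\,\theta_*^{\,|S|}\,\E Z_S-o(n).
\]
\end{lem}

The proof uses only two facts about $\psi$: it is a function of the colored graph, and the paths it selects consist of light edges with the prescribed colors.

\begin{proof}
For real functions $q_1,\dots,q_\ell$ on pairs of nodes, define
\[
Q(q_1,\dots,q_\ell)=\sum_\gamma\E\psi(G+\gamma,\gamma)\prod_{i=1}^\ell\pi_{c_i}q_i(e_i),
\]
where the sum is over all paths of length $\ell$ on $[n]$. The form $Q$ is multilinear, and it is monotone on nonnegative functions. The graph $G+\gamma$ is independent of the states and core marks of the pairs $e_1,\dots,e_\ell$. Since $\prod_i\chi_{e_i}=\sigma_{x_0}\sigma_{x_\ell}$, it follows that
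\begin{align}
\E\,\sg^\top\N\sg&=Q(\chi P,\dots,\chi P),\label{eq:Q1}\\
\E Z_S&=Q(q_1,\dots,q_\ell)\quad\text{with } q_i=\frac{a(1+\chi)}{2n}\ \ (i\in S),\quad q_i=P\ \ (i\notin S).\label{eq:Q2}
\end{align}

We claim that $Q(q_1,\dots,q_\ell)=o(n)$ whenever at least one $q_i$ equals $\chi/n$ and either
\begin{center}
(i) every $q_i$ belongs to $\{\chi P,\ \chi/n\}$,\qquad or\qquad (ii) every $q_i$ belongs to $\{P,\ 1/n,\ \chi/n\}$.
\end{center}
Let $J\neq\emptyset$ be the set of indices for which $q_i$ is $1/n$ or $\chi/n$. By the same independence,
\[
Q(q_1,\dots,q_\ell)=\prod_{i\in J}\frac{\pi_{c_i}}{n}\cdot\E\sum_\gamma
\mathbf 1\{e_i\text{ is an edge of color }c_i\text{ in }G\text{ for all }i\notin J\}\,\psi(G+\gamma,\gamma)\prod_{i\in I}\sigma_{x_i},
\]
where $I$ is the set of positions that meet exactly one pair carrying a factor $\chi$. Let $i_0=\min I$. Then $i_0$ is the only element of $I$ in its segment. Indeed, in case (i) we have $I=\{0,\ell\}$ and there are at least two segments. In case (ii), $i_0$ is the left end of the first pair carrying $\chi$. That pair is indexed by $J$, so $i_0$ is the last position of its segment.

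Passing from $G$ to $G+\gamma$ changes at most two pairs at each node. So in every nonzero term all segments are admissible. Fix the $|J|$ segments that do not contain $i_0$, and sum over the remaining one. The result is $\pm\ip{\ph}{\sg}$, where $\ph$ is the probe for $(J,i_0)$ with these fixed segments. There are at most $n^{|J|}(D+2)^\ell$ ways to fix them, and the probe draws one uniformly. Hence
\[
|Q(q_1,\dots,q_\ell)|\le(D+2)^\ell\,\E|\ip{\ph}{\sg}|=o(n),
\]
which proves the claim.

By \eqref{eq:Q1}, multilinearity and case (i),
\[
\E\,\sg^\top\N\sg=Q\big(\chi(P-d/n),\dots,\chi(P-d/n)\big)+o(n).
\]
By Lemma \ref{lem:pop} and monotonicity, $Q$ does not increase if we replace the $i$-th argument by $\mu/n$ for $i\in S$ and by $\theta(P-\mu\chi/n)$ for $i\notin S$. By multilinearity and case (ii), replacing these in turn by $\mu(1+\chi)/n$ and $\theta P$ changes $Q$ by $o(n)$. Since $\mu=\theta_*a/2$, the lemma follows from \eqref{eq:Q2}.
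\end{proof}

\subsection{Analysis of the filter}
\begin{lem}\label{lem:filter}
For each $j$, Step 3 performs at most $4Dh$ rounds of deletion. The expected number of light core edges removed in Step 1 is $o(n)$. The expected number of core edges deleted in Step 3 is at most $n/(2D^\ell)+o(n)$.
\end{lem}
\begin{proof}
In a round of deletion, $\sum_{x,y}B_{xy}|X_{xy}|>n$. The diagonal entries of $\X$ that exceed $2h$ sum to at most $2\xi n$. As $|X_{xy}|\le\sqrt{X_{xx}X_{yy}}$ and $\|\B\|\le D$, the terms involving such a node contribute at most $2D\sqrt{2\xi n}\sqrt{\kappa^2n}\le n/4$. The terms with $|X_{xy}|<1/(4D)$ contribute at most $n/4$. Every other edge is deleted and contributes at most $4h$. So a round deletes at least $n/(8h)$ of the at most $Dn/2$ edges, which proves the first assertion.

For a pair $e=\{x,y\}$, let $\mathcal E_e$ be the event that, in the colored graph with $e$ erased, $x$ and $y$ are joined by fewer than $g$ light edges. This event is independent of the state of $e$, and it holds whenever $e$ is a light edge removed in Step 1. If it holds, then $x$ and $y$ are within distance $g$ in the subgraph of $G$ formed by the edges whose endpoints meet at most $D+1$ edges of the same color. That subgraph has bounded degree, so at most $n^{1+o(1)}$ of the events $\mathcal E_e$ occur. A pair is a core edge with probability at most $a/n$, and the second assertion follows.

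Now condition on the edges of colors $0,\dots,j-1$, which determine $U_j$. The remaining pairs are independent, and each is a core edge of color $j$ with probability at most
\[
\frac{\pi_ja/n}{1-(\pi_0+\dots+\pi_{j-1})}\le\frac an .
\]
Since $0\in\mathcal K_j$, every maximizer in \eqref{eq:program} satisfies $\nu\|\X\|_{\mathrm F}^2/n\le\|\B\|\tr\X\le D\kappa^2n$. By Lemmas \ref{lem:rank} and \ref{lem:thin}, with probability $1-o(1)$ each round deletes at most $16aD^3e^{2h}\kappa^2n/\nu+o(n)$ core edges. There are at most $4kDh$ rounds in all, and never more than $kDn$ deletions. The third assertion follows from the choice of $\nu$.
\end{proof}

\begin{lem}\label{lem:upper}
Along a blind sequence, $\E\,\sg^\top\N\sg\le s_{\rm up}\,n+o(n)$.
\end{lem}
\begin{proof}
Expand $\N$ as the sum of the words $\N_w=\M_{w_0}\B_1\M_{w_1}\cdots\B_k\M_{w_k}$ over $w\in\{0,1\}^{k+1}$. There are $k+2$ words with at most one factor $\M_1$, and each has norm at most $\Lambda(2\lambda D)^k$.

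For any other word, let $j$ be the position of the second one, and let $\bm v_\pm=\T_w^\pm\sg$. By \eqref{eq:T},
\begin{equation}\label{eq:polar}
\sg^\top\N_w\sg=\tfrac14\big(\bm v_+^\top\B_j\bm v_+-\bm v_-^\top\B_j\bm v_-\big).
\end{equation}
Let $\bm v$ be either vector. It lies in $U_j$ and has norm at most $\kappa\sqrt n$, so $\bm v\bm v^\top\in\mathcal K_j$ by Lemma \ref{lem:flat}. Let $\X$ be the final maximizer of \eqref{eq:program} for one of the signs. The first-order optimality condition gives
\[
\Big\langle\pm\B_j-\frac{2\nu}n\X,\ \bm v\bm v^\top-\X\Big\rangle\le0 .
\]
The optimal value is at most $n$, so $\pm\bm v^\top\B_j\bm v\le n+(2\nu/n)\,\bm v^\top\X\bm v$. Using both signs,
\[
|\bm v^\top\B_j\bm v|\le n+\frac{2\nu}n\,\bm v^\top\X_j\bm v .
\]
For the corresponding Gaussian candidate, $\ip{\ph}{\sg}=\ip{\bm z}{\bm v}$. Given $G$, this is a centered normal variable with variance $\bm v^\top\X_j\bm v\le2\kappa^4n^2$. Blindness gives $\E\sqrt{\bm v^\top\X_j\bm v}=o(n)$, and hence $\E\,\bm v^\top\X_j\bm v=o(n^2)$. By \eqref{eq:polar}, each of these at most $2^{k+1}$ words contributes at most $n/2+o(n)$.
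\end{proof}

\subsection{Counting selected paths}
Let $\cB_1$ be the set of blocks whose two endpoints have total degree less than $D$ in $G$. Let $\cB_2\subset\cB_1$ be the set of those made of core edges.

\begin{lem}\label{lem:blocks}
If $R$ is large enough in terms of $\bar d$, then for all large $n$
\[
\max\big\{\theta^R\,\E|\cB_1|,\ \theta_*^R\,\E|\cB_2|\big\}\ \ge\ n\mu_0^RR^{-6}.
\]
\end{lem}
\begin{proof}
Let $V_{\rm sat}$ be the set of nodes lying on exactly $\Lambda$ of the unoriented paths of Step 2. Let $V_{\rm high}$ be the set of nodes of degree at least $D$, so that $\E|V_{\rm high}|\le\bar dnR^{-7}$. Suppose first that $\E|V_{\rm sat}|\ge nR^{-5}$. Then
\[
\E|\cB_1|\ge\frac{2\Lambda}{R+1}\E|V_{\rm sat}|-2\Lambda\,\E|V_{\rm high}|\ge n\Lambda R^{-6},
\]
and the claim follows from $\theta^R\Lambda\ge\mu_0^R$.

Suppose now that $\E|V_{\rm sat}|<nR^{-5}$. Let $V_{\rm bad}$ consist of $V_{\rm sat}$, $V_{\rm high}$, and the endpoints of the light core edges removed in Step 1. By Lemma \ref{lem:filter}, $\E|V_{\rm bad}|\le2nR^{-5}$. Fix $\lceil n/2\rceil$ nodes with the same label, and let $F$ be the graph of core edges of color $0$ among them. It is an Erd\H{o}s--R\'enyi graph whose mean degree tends to $\rho=\pi_0a/2\ge\mu_0>1$. Its expected number of paths of length $R$ is $(1+o(1))n\rho^R/2$. Such a path that avoids $V_{\rm bad}$ lies in $G^0$, and by the maximality in Step 2 it belongs to $\cB_2$.

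Let $m_x$ be the number of paths of length $R$ in $F$ through $x$. Then $\sum_xm_x^2$ is at most $R+1$ times the number of ordered pairs of intersecting paths. If the union of two such paths is a tree, they meet in one common subpath. The shape of the pair is then determined by the length of that subpath, its two positions, and its relative orientation. This gives at most $2(R+1)^3$ shapes, each with expected count at most $(1+o(1))n\rho^{2R}/2$. Pairs whose union contains a cycle have expected count $O(1)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{x\in V_{\rm bad}}m_x\le\Big(\E|V_{\rm bad}|\cdot\E\sum_xm_x^2\Big)^{1/2}\le(1+o(1))\sqrt2\,R^{-5/2}(R+1)^2\,n\rho^R\le\frac{n\rho^R}8 .
\]
Thus $\E|\cB_2|\ge n\rho^R/4$, and the claim follows from $\theta_*\rho=\mu_0$.
\end{proof}

\begin{lem}\label{lem:lower}
Along a blind sequence, $\E\,\sg^\top\N\sg\ge s_{\rm low}\,n-o(n)$.
\end{lem}
\begin{proof}
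If the first term attains the maximum in Lemma \ref{lem:blocks}, let $\cB=\cB_1$ and $\tau=\theta$, and let $S$ be the set of indices of the joints. Otherwise let $\cB=\cB_2$, $\tau=\theta_*$ and $S=[\ell]$. Let $\mathcal N$ be the set of paths in $G$ that consist of $k+1$ blocks joined by light edges of colors $1,\dots,k$, and whose edges indexed by $S$ are core edges.

Given $G$ and the core marks, we count the sequences of $k+1$ disjoint blocks from $\cB$ in which the last node of each block and the first node of the next have the same label and are not adjacent in $G$. For some labels $\alpha,\beta$, at least a quarter of the blocks in $\cB$ run from label $\alpha$ to label $\beta$. Their reversals also belong to $\cB$. Alternating between these two kinds gives at least $(|\cB|/4)^{k+1}$ sequences with matching labels. Only $O(n^k)$ of them violate disjointness or non-adjacency, because each node lies on at most $2\Lambda$ blocks and the endpoints have degree less than $D$.

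For each remaining sequence, insert the $k$ joints as core edges of colors $1,\dots,k$. This does not change color $0$, so it does not change the blocks, and the new edges are light. The resulting path therefore belongs to $\mathcal N$ in the modified graph. A given within-community pair is a core edge of color $j$ with probability $\pi_1a/n$, independently of all other pairs. Summing over paths and using Jensen's inequality,
\[
\E|\mathcal N|\ge\Big(\frac{\pi_1a}n\Big)^k\Big(\frac{\E|\cB|}4\Big)^{k+1}-O(1).
\]

A member of $\mathcal N$ is selected unless one of its joints is removed in Step 1 or deleted in Step 3. An edge is a joint of at most $2D^\ell$ members. By Lemma \ref{lem:filter}, $\E Z_S\ge\E|\mathcal N|-n-o(n)$. The coefficient in Lemma \ref{lem:transfer} equals $\tau^{R(k+1)}\theta_*^k\le1$, and $\theta_*a=2\mu$. Therefore
\[
\E\,\sg^\top\N\sg\ge\Big(\frac{2\mu\pi_1}n\Big)^k\Big(\frac{\tau^R\,\E|\cB|}4\Big)^{k+1}-n-o(n)\ge s_{\rm low}\,n-o(n).\qedhere
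\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}
Lemmas \ref{lem:upper} and \ref{lem:lower}, together with \eqref{eq:choice}, show that no blind sequence exists. Hence there is $\delta_0>0$ such that, for all large $n$ and every model satisfying the hypotheses, some candidate has $\E|\ip{\ph}{\sg}|\ge\delta_0n$. Otherwise a diagonal choice of models would be blind. The algorithm picks that candidate with a constant probability, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proofmain}
Fix $\varepsilon\in(0,1/4)$ such that $a'=(1-2\varepsilon)a$ exceeds $b$ and $(a',b)$ satisfies \eqref{eq:KS}. Let $\eta\in(0,\varepsilon/2)$ be a small constant, chosen below. Put each node in a set $Y$ independently with probability $\eta$. Let $W$ be the set of nodes outside $Y$ with a neighbor in $Y$, and let $V=[n]\setminus(Y\cup W)$. For $x\in W$, let $y(x)$ be its smallest neighbor in $Y$. Let $\mathcal F$ record $Y$ and the states of all pairs meeting $Y$. Given $\mathcal F$, the edges inside $V\cup W$ are independent with their original probabilities.

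Since $Y$ is independent of the graph,
\[
\E\sum_{x,x'\in V}P_{xx'}=\E\sum_{x,x'\in V}A_{xx'}\le\sum_x\E\big[\deg(x)(1-\eta)^{\deg(x)}\big]\le n/\eta .
\]
Given $Y$, the expected number of between-community edges meeting $Y$ is at most $b|Y|$. By the inequalities of Markov and Chebyshev, the following $\mathcal F$-measurable event has probability at least $3/4-o(1)$:
\begin{equation}\label{eq:event}
\sum_{x,x'\in V}P_{xx'}\le\frac{4n}\eta,\qquad |Y|\le2\eta n,\qquad \#\{x\in W:\sigma_x\ne\sigma_{y(x)}\}\le a\eta n .
\end{equation}
We construct a vector $\ph$ according to the observed size of $W$, and analyze it given $\mathcal F$ on the event \eqref{eq:event}.

\medskip\noindent\textbf{Case 1: $|W|<\varepsilon n$.}
Then $|V|\ge(1-2\varepsilon)n$. The graph on $V$ follows a model in $\cP_{|V|}(a',b)$ with average expected degree at most $8/\eta$. Apply Theorem \ref{thm:bounded} to it, and extend the output by zero. This gives $\E[|\ip{\ph}{\sg}|\mid\mathcal F]\ge\delta_1n$ for a constant $\delta_1>0$.

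\medskip\noindent\textbf{Case 2: $|W|\ge\varepsilon n$.}
Here we adapt the argument of \cite{GV}. Over unit vectors $(\bm v_x)_{x\in W\cup Y}$, solve the semidefinite program
\[
\max\sum_{x\ne x'\in W}\Big(A_{xx'}-\frac dn\Big)\ip{\bm v_x}{\bm v_{x'}}\qquad\text{subject to}\qquad\sum_{x\in W}\|\bm v_x-\bm v_{y(x)}\|^2\le4a\eta n .
\]
Let $\X$ be the Gram matrix on $W$ of a solution, and let $\ph\sim N(0,\X)$, extended by zero.

Let $\A'$ be the adjacency matrix of the core edges and the between-community edges inside $W$, and put $\bm\Delta=\A'-\E[\A'\mid\mathcal F]$. All edge probabilities of $\A'$ are at most $a/n$. Let $H$ be the supremum of $|\sum\Delta_{xx'}\ip{\bm v_x}{\bm v_{x'}}|$ over the feasible set. We claim that
\begin{equation}\label{eq:H}
\E[H\mid\mathcal F]\le C\sqrt\eta\,n,\qquad C=C(a).
\end{equation}
Put $r_x=\sum_{x'}|\Delta_{xx'}|$. Replacing each $\bm v_x$ by $\bm v_{y(x)}$ changes the sum by at most $2\|\bm r\|\sqrt{4a\eta n}$, and $\E[\|\bm r\|^2\mid\mathcal F]\le C(a)n$. Grothendieck's inequality states that the maximum of a real bilinear form over unit vectors is at most twice its maximum over signs. So after the replacement the sum is bounded by
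\[
2\max_{\bm u,\bm u'\in\{\pm1\}^Y}\Big|\sum_{x,x'\in W}\Delta_{xx'}u_{y(x)}u'_{y(x')}\Big| .
\]
Each of these $4^{|Y|}$ sums has independent centered terms bounded by $2$, one for each unordered pair, with total variance at most $2an$. By Bernstein's inequality the expected maximum is at most $C(a)(\sqrt{n|Y|}+|Y|)$. This proves \eqref{eq:H}.

By \eqref{eq:event}, the choice $\bm v_x=\sigma_x\bm v$ is feasible for any unit vector $\bm v$. For every pair $e$ in $W$ we have $\chi_e(A_e-d/n)\ge\chi_e(A'_e-d/n)\ge\mu/n+\chi_e\Delta_e$ and $1-\chi_eX_e\ge0$. Summing over ordered pairs in $W$, the optimality of $\X$ gives
\[
0\ge\sum_e\chi_e\Big(A_e-\frac dn\Big)(1-\chi_eX_e)\ge\frac\mu n\big(|W|^2-\sg_W^\top\X\sg_W\big)-2H ,
\]
where $\sg_W$ is the restriction of $\sg$ to $W$. Choose $\eta$ so that $2C\sqrt\eta/\mu\le\varepsilon^2/2$. Then $\E[\sg_W^\top\X\sg_W\mid\mathcal F]\ge\varepsilon^2n^2/2$. Since $\sg_W^\top\X\sg_W\le n^2$, we obtain $\E[|\ip{\ph}{\sg}|\mid\mathcal F]\ge\varepsilon^2n/4$.

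\medskip\noindent\textbf{Rounding.}
The two cases yield constants $C_2,\delta_2>0$ with $\E\|\ph\|^2\le C_2n$ and $\E|\ip{\ph}{\sg}|\ge\delta_2n$. Let $t=2C_2/\delta_2$, and let $\bar\ph$ be $\ph$ truncated to $[-t,t]$. Then $\sum_x|\phi_x-\bar\phi_x|\le\|\ph\|^2/t$, so $\E|\ip{\bar\ph}{\sg}|\ge\delta_2n/2$. Draw the signs $\hat\sigma_x$ independently with means $\bar\phi_x/t$. By Jensen's inequality, $\E|\ip{\hat\sg}{\sg}|\ge\delta_2n/(2t)$.\qed

\section{Conclusion and Discussion}
We have shown that two communities can be weakly recovered down to the Kesten--Stigum threshold when all that is known is a lower bound on the probabilities within them and an upper bound on the probabilities between them. No hierarchy, clique or hub inside the communities raises this threshold, either statistically or computationally.

The algorithm is a proof of tractability and not a practical method. Its constants are very large, and it combines an eigendecomposition with convex programs. The question of \cite{LLL} therefore remains open in its narrow form: we do not know whether one eigenvector of a simple matrix attains the threshold over the whole class.

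Our guarantee concerns the expected overlap, and so gives a positive overlap with probability bounded away from zero. We have not proved that this probability can be made to tend to one. We have also made no attempt to optimize $\delta$. It would be interesting to know whether the homogeneous model is least favorable for the optimal overlap, as it is for the threshold.

Finally, we have kept $a$ and $b$ fixed and considered a single binary split. Lemma \ref{lem:transfer} relies on the fact that the signs $\chi_e$ multiply along a path, which has no direct counterpart for three or more communities. Within the binary setting, however, the lemma places no restriction on how the paths are chosen. It may therefore help in analyzing other regularizations of sparse networks that depend on the data.

\end{document}
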